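\documentclass[12pt]{article}
\usepackage[authoryear,sort]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\ask}{\mathit{ask}}
\newcommand{\bid}{\mathit{bid}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Learning with Competitive Prices:\\
A Short Proof, and a Correction for Three States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Glosten--Milgrom market with a bounded asset value and a fixed
positive share of noise agents, in which indifferent agents do not trade.
Theorem~1 of Xu (2022) states that with at most three states, pairwise
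informativeness (PI) makes the market learn the value from every full-support
prior. That theorem is false as stated. We show that it fails exactly when
there are three states and the signal distribution of the lowest or the highest
is a mixture of the other two. Even then, learning holds from almost every
prior. The positive results rest on one inequality. It also gives a short
proof that the market learns from every prior if and only if the Avery and
Zemsky Condition holds at every nondegenerate belief. With finitely many states
and finitely many signals, PI is equivalent to learning from almost every
prior.
\end{abstract}

\tableofcontents

\section{Introduction}

Privately informed agents trade one after another with competitive market
makers. When do their trades reveal the value of the asset? \citet{xu} offers
three answers. The Avery and Zemsky Condition (AZC) is necessary and
sufficient. Pairwise informativeness (PI), which asks only that different
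states have different signal distributions, is sufficient with at most three
states; this is Theorem~1 of that paper. With more states, PI is sufficient
under the monotone likelihood ratio property (MLRP).

Our aim was a simpler proof of the three-state theorem. It cannot be proved at
full strength, because it is false: Example~\ref{ex:main} refutes it with two
signals and a uniform prior. We prove the following results instead. All of
them concern Xu's model, in which values are bounded, a fixed share
$\eta\in(0,1)$ of agents trade at random, and indifferent agents abstain.

\begin{itemize}
\item The market learns from every prior if and only if AZC holds
(Theorem~\ref{thm:azc}). Here AZC is imposed at all nondegenerate beliefs, an
amendment suggested by Xu, and priors need not have full support.
Section~\ref{sec:quant} shows that both points matter.
\item With at most three states, the market learns from every full-support
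prior if and only if PI holds and neither extreme state's signal distribution
is a mixture of the others (Theorem~\ref{thm:three}). So Xu's conclusion is
proved in every case in which it is true.
\item With at most three states, or with finitely many states and signals, PI
is equivalent to learning from Lebesgue-almost every prior
(Theorem~\ref{thm:ae}).
\end{itemize}

We also reprove Xu's results on public signals and on MLRP. Writing
\emph{Private} and \emph{Public} for learning from every prior with private and
with public signals, the picture is
\[
\text{MLRP}+\text{PI}\ \Longrightarrow\ \text{AZC}\ \Longleftrightarrow\
\textit{Private}\ \Longrightarrow\ \textit{Public}\ \Longleftrightarrow\
\text{PI}.
\]

The simplification is Lemma~\ref{lem:limit}. Zero profit bounds the covariance
between the value and any signal event by a constant times the rise in the
public expectation after a purchase. Purchases never stop and the expectation
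converges, so the covariance vanishes in the limit. This replaces Xu's
$\epsilon$--$\delta$ argument for AZC, the No Trade Condition, and Lemmas~1, 3
and~5 of that paper. It needs no continuity of the signal densities and no
uniform bound on how far signals move expectations.

Section~2 credits earlier work, Section~3 sets up the model, and Section~4
states the learning conditions. Section~5 contains the three theorems.
Section~6 treats MLRP and the quantifiers in AZC. Three auxiliary proofs, none
needed for Theorems~\ref{thm:azc} and~\ref{thm:three}, are in the Appendix.

\section{Literature Review}

The model is due to \citet{gm}, and so is the mechanism behind
Lemma~\ref{lem:limit}: prices form a martingale, so spreads shrink, so the
expectations of traders and market makers merge. \citet[Proposition~4]{az}
deduce convergence to the true value from an assumption that useful information
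remains while the price is wrong. \citet{xu} formalizes that argument and is
the closest work to ours. We refer throughout to the version of February 2022,
and we know of no earlier correction of it. \citet{ps} study non-monotone
signals with three states, the kind that appears in our counterexample, in
connection with herding.

In social learning without prices, it is standard that limit beliefs are
cascade beliefs \citep{ss,amf}. Our Theorem~\ref{thm:azc} has the same form as
Theorem~1 of \citet{kllr}, which also quantifies over all priors and has the
same argument for necessity. \citet{chen} shows, also without prices, that
learning can depend on the full-support prior. In one of the examples there,
failure outside the cascade region is confined to a null set of priors, which
is close in spirit to Theorem~\ref{thm:ae}.

AZC, in the form used here, is an analogue of the separability condition of
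\citet{ostrovsky}, who builds on \citet{ds}. Lemma~\ref{lem:mix} is the
counterpart, in terms of mixtures, of their characterization by separating
functions.

\section{Model}

\subsection{Basics}

\noindent\textbf{Values and signals.}
The value $\omega$ is drawn from a common prior $\mu_0$ on a bounded Borel set
$\Omega\subset\mathbb R$. As in \citet{xu}, a belief has \emph{full support} if
it gives every state positive mass, which requires $\Omega$ to be countable. A
belief is \emph{nondegenerate} if it is not a point mass. Given $\omega$,
signals in $\mathbb S\subseteq\mathbb R$ are i.i.d.\ with distribution
$F_\omega$. They have jointly measurable densities $f_\omega(s)>0$ with respect
to a $\sigma$-finite measure $ds$ on $\mathbb S$, so they may be discrete or
continuous.

\medskip
\noindent\textbf{Agents.}
One agent arrives at each date $t=0,1,\dots$. Independently of everything else,
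with probability $\eta\in(0,1)$ she is a noise agent, who buys, sells or
abstains with probability $1/3$ each.\footnote{This is the meaning of $\eta$ in
Xu's pricing and updating equations. Section~3.1 of that paper interchanges
$\eta$ and $1-\eta$.} Otherwise she is informed and sees one signal. She then
buys if her expectation of $\omega$ is strictly above the ask, sells if it is
strictly below the bid, and otherwise abstains.

\medskip
\noindent\textbf{Prices.}
At a public belief $\mu$, write
\[
m=E_\mu[\omega],\qquad v(s)=E_\mu[\omega\mid s],\qquad
f_\mu=\int f_\omega\,\mu(d\omega),\qquad \kappa=\frac{\eta}{3(1-\eta)}.
\]
On each side of the market, expected gains from noise agents equal expected
losses to informed agents:
\begin{equation}\label{eq:zero}
\kappa(\ask-m)=\int(v-\ask)^+f_\mu\,ds,\qquad
\kappa(m-\bid)=\int(\bid-v)^+f_\mu\,ds.
\end{equation}
By continuity and monotonicity each equation has a unique solution, and
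$\bid\le m\le\ask$. We call $\{v>\ask\}$ the \emph{buy set} and $\{v<\bid\}$
the \emph{sell set}.

\subsection{Model Inference}

Signals are private unless we say otherwise, so the history $H_t$ consists of
the actions before date $t$. In the \emph{public signal case} it also contains
the signals of earlier informed agents. For $t\le\infty$, let $\mu_t$ be the
conditional distribution of $\omega$ given $H_t$, and let $m_t$ be its mean.
L\'evy's upward theorem \citep[Theorem~14.2]{williams} gives, for each bounded
Borel function $\varphi$,
\begin{equation}\label{eq:levy}
\int\varphi\,d\mu_t\longrightarrow\int\varphi\,d\mu_\infty
\quad\text{almost surely.}
\end{equation}

With private signals, an action that informed agents take on the signal set $E$
multiplies the belief, before normalization, by
\begin{equation}\label{eq:lik}
\ell(\omega)=\eta/3+(1-\eta)F_\omega(E)>0.
\end{equation}
The first equation in \eqref{eq:zero} says that $\omega-\ask$ has mean zero
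given a purchase. That is,
\begin{equation}\label{eq:buy}
m_{t+1}=\ask_t\quad\text{whenever agent $t$ buys.}
\end{equation}
Likewise $m_{t+1}=\bid_t$ after a sale.

\section{Conditions for Market Learning}

\begin{definition}
The market \emph{learns from $\mu_0$} if $\mu_\infty$ is almost surely a point
mass.
\end{definition}

The point mass is then at the true value, because
$E[(\omega-m_\infty)^2]=E[\Var(\omega\mid H_\infty)]=0$. Hence $m_t$ and the
transaction prices converge to $\omega$ almost surely. For countable $\Omega$,
\eqref{eq:levy} shows that the definition is equivalent to Xu's requirement
that the mass of $\mu_t$ at the true value tend to~$1$ in probability. Xu's
``market learning'' is learning from every full-support prior.

\subsection{Pairwise Informativeness}\label{sec:pi}

\begin{definition}
\emph{PI} holds if $F_x\ne F_y$ for all distinct states $x,y$.
\end{definition}

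If $F_x=F_y$, every history is equally likely in the two states, so the odds
between them never change. Learning then fails from every prior that gives both
states positive mass, whether signals are private or public.

\begin{prop}[Xu]\label{prop:public}
With public signals, the market learns from every prior if and only if PI
holds. For countable $\Omega$, ``every prior'' may be replaced by ``every
full-support prior''.
\end{prop}

\subsection{Avery and Zemsky's Condition}

For a belief $\mu$ and a Borel set $E$ of signals, put
\begin{align}
C_\mu(E)&=\int_E(v-m)f_\mu\,ds
=\int(\omega-m)F_\omega(E)\,\mu(d\omega)
=\Cov_\mu\bigl(\omega,F_\omega(E)\bigr)\label{eq:cov}\\
&=\frac12\iint(x-y)\bigl(F_x(E)-F_y(E)\bigr)\,\mu(dx)\,\mu(dy).\label{eq:pairs}
\end{align}
Thus $C_\mu$ is a finite signed measure of total mass zero.

\begin{definition}\label{def:azc}
A belief $\mu$ is a \emph{cascade belief} if $v=m$ almost everywhere, or
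equivalently if $C_\mu=0$. \emph{AZC} holds if every cascade belief is a point
mass.
\end{definition}

This is the version proposed at the end of Section~4.2 of \citet{xu}: at every
nondegenerate belief, the signal moves the expectation with positive
probability. For finite $\Omega$ it can be tested without reference to beliefs.
It says that no mixture of low states imitates a mixture of high states.

\begin{lemma}\label{lem:mix}
Let $\Omega$ be finite. AZC fails if and only if there are probability vectors
$\alpha,\beta$ on $\Omega$ such that
\[
\max\supp\alpha<\min\supp\beta
\qquad\text{and}\qquad
\sum_\omega\alpha(\omega)F_\omega=\sum_\omega\beta(\omega)F_\omega .
\]
For any such pair, some cascade belief has support
$\supp\alpha\cup\supp\beta$.
\end{lemma}

\begin{proof}
Let $\mu$ be a nondegenerate cascade belief. The vectors
$(m-\omega)^+\mu(\omega)$ and $(\omega-m)^+\mu(\omega)$ have the same positive
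sum. Dividing by it gives $\alpha$ and $\beta$, by \eqref{eq:cov}.

Conversely, choose $c$ strictly between the two supports, and on their union
let $\mu(\omega)\propto(\alpha(\omega)+\beta(\omega))/|\omega-c|$. Then
$(\omega-c)\mu(\omega)\propto\beta(\omega)-\alpha(\omega)$. Summing gives
$m=c$, and then \eqref{eq:cov} gives $C_\mu=0$.
\end{proof}

\section{Main Results}

\subsection{Sufficiency of AZC}

\begin{lemma}\label{lem:limit}
For every prior, $\mu_\infty$ is almost surely a cascade belief.
\end{lemma}

\begin{proof}
Fix a Borel set $E$. We have $v-m\le(\ask-m)+(v-\ask)^+$, and the right side is
nonnegative. Integrating against $f_{\mu_t}$ and using \eqref{eq:zero},
\begin{equation}\label{eq:key}
C_{\mu_t}(E)\le(1+\kappa)(\ask_t-m_t).
\end{equation}
By \eqref{eq:levy}, applied to $\omega$, $F_\omega(E)$ and their product,
almost surely $m_t$ converges and $C_{\mu_t}(E)\to C_{\mu_\infty}(E)$. Almost
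surely, noise agents buy at infinitely many dates. Along those dates
\eqref{eq:buy} gives $\ask_t-m_t=m_{t+1}-m_t\to0$. Hence
$C_{\mu_\infty}(E)\le0$ almost surely.

The same holds for the complement of $E$, so $C_{\mu_\infty}(E)=0$ almost
surely. The countably many half-lines $(r,\infty)$ with $r\in\mathbb Q$
determine a finite signed measure, so $C_{\mu_\infty}=0$ almost surely.
\end{proof}

Under AZC, therefore, $\mu_\infty$ is almost surely a point mass, and the
market learns.

\subsection{Necessity of AZC}\label{sec:nec}

Take a nondegenerate cascade belief as the prior. Then $\ask=\bid=m$ solves
\eqref{eq:zero}, and in every state an informed agent abstains almost surely.
By \eqref{eq:lik} the belief never changes, so the market does not learn from
this prior. We have proved:

\begin{thm}\label{thm:azc}
With private signals, the market learns from every prior if and only if AZC
(Definition~\ref{def:azc}) holds.
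\end{thm}

\subsection{PI with at Most Three States}

Call a signal structure \emph{exceptional} if it has exactly three states,
satisfies PI, and the signal distribution of the lowest or of the highest state
is a convex combination of the other two. By PI, both weights in that
combination are positive.

\begin{thm}\label{thm:three}
Let $|\Omega|\le3$ and let signals be private. The following are equivalent:
\begin{enumerate}
\item[(i)] PI holds and the signal structure is not exceptional;
\item[(ii)] AZC holds;
\item[(iii)] the market learns from every full-support prior.
\end{enumerate}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). If AZC fails, take $\alpha,\beta$ from
Lemma~\ref{lem:mix}. By PI they are not both point masses. So one is a point
mass at an extreme state and the other is supported on the two remaining
states. The structure is then exceptional.

(ii)$\Rightarrow$(iii) follows from Theorem~\ref{thm:azc}.

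(iii)$\Rightarrow$(i). PI is necessary by Section~\ref{sec:pi}. An exceptional
structure has a full-support cascade belief by Lemma~\ref{lem:mix}, and
learning fails from that prior by Section~\ref{sec:nec}.
\end{proof}

Exceptional structures exist, so Theorem~1 of \citet{xu} is false.

\begin{example}\label{ex:main}
Let the prior be uniform on $\Omega=\{0,1,5\}$, with signal probabilities
\[
\begin{array}{c|cc}
\omega&s_1&s_2\\\hline
0&0.4&0.6\\
1&0.7&0.3\\
5&0.5&0.5
\end{array}
\]
The rows are distinct, so PI holds. However,
\[
m=2,\qquad v(s_1)=\frac{0.7+2.5}{1.6}=2,\qquad v(s_2)=\frac{0.3+2.5}{1.4}=2.
\]
No informed agent ever trades, and the price stays at $2$, which is not a
possible value. Here $F_5=\frac23F_0+\frac13F_1$.
\end{example}

Like Xu's own four-state counterexample, this one uses the model's rule that
indifferent agents abstain. The uneven spacing of the values only serves to
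make the prior uniform, since being exceptional depends on the values only
through their order. With three states and two signals, a structure satisfying
PI is exceptional exactly when $f_\omega(s_1)$ is not monotone in $\omega$.

The error is in the proof of Xu's Lemma~4. There the inequality
\[
\frac{\tilde\mu(\omega_3)}{\tilde\mu(\omega_1)}\ge
\frac{\omega_2-\omega_1}{\omega_3-\omega_2}
\qquad\text{is multiplied by}\qquad
\frac{\tilde\mu(\omega_1\mid s_1)}{\tilde\mu(\omega_1)}-1
\]
and keeps its direction, although the factor can be negative. In
Example~\ref{ex:main} the factor is $-1/4$.

\subsection{PI and Almost Every Prior}

Xu's hypothesis does suffice once a null set of priors is removed. For finite
$\Omega$, ``almost every'' refers to Lebesgue measure on the simplex. Say that
the market has \emph{finitely many trading rules} if, as $\mu$ varies, the buy
and sell sets take finitely many values up to null sets. The next two lemmas
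are proved in the Appendix.

\begin{lemma}\label{lem:ae}
If $\Omega$ is finite, PI holds and there are finitely many trading rules, then
the market learns from almost every prior.
\end{lemma}

\begin{lemma}\label{lem:rules}
Under an exceptional structure there are finitely many trading rules.
\end{lemma}

\begin{thm}\label{thm:ae}
Suppose that $|\Omega|\le3$, or that $\Omega$ and $\mathbb S$ are both finite.
With private signals, the market learns from almost every prior if and only if
PI holds.
\end{thm}

\begin{proof}
Almost every prior has full support, so PI is necessary by
Section~\ref{sec:pi}. Now assume PI. If $\mathbb S$ is finite it has finitely
many subsets, and Lemma~\ref{lem:ae} applies. If $|\Omega|\le3$, use
Lemmas~\ref{lem:ae} and~\ref{lem:rules} when the structure is exceptional, and
Theorem~\ref{thm:three} when it is not.
\end{proof}

In particular, the market in Xu's four-state counterexample also learns from
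almost every prior.

\section{Discussion and Extension}

\subsection{The Quantifiers in AZC}\label{sec:quant}

Xu's Definition~3 imposes AZC only at full-support beliefs. With its $\epsilon$
allowed to depend on the belief, it says that no nondegenerate full-support
belief is a cascade belief. Section~\ref{sec:nec} shows that this is necessary
for learning from every full-support prior, as Xu claims. It is not sufficient,
even with a uniform $\epsilon$.

\begin{example}
Let $\Omega=\{0,1,2\}$, $F_0=F_1=\mathcal N(0,1)$ and $F_2=\mathcal N(1,1)$. At
any full-support belief, $v(s)$ tends to $2$ as $s\to\infty$ and to a number
below $1$ as $s\to-\infty$. So $|v-m|>1/3$ on a half-line. Yet PI fails, so
the market learns from no full-support prior.
\end{example}

The amended condition is sufficient. But once there are four states, it is not
necessary for learning from full-support priors alone.

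\begin{example}
Let $\Omega=\{0,1,2,3\}$, with signal probabilities
\[
\begin{array}{c|ccc}
\omega&s_1&s_2&s_3\\\hline
0&0.1&0.2&0.7\\
1&0.3&0.4&0.3\\
2&0.2&0.3&0.5\\
3&0.5&0.1&0.4
\end{array}
\]
Since $F_2=\frac12(F_0+F_1)$, AZC fails by Lemma~\ref{lem:mix}. From a
full-support prior, every $\mu_t$ has full support, and so
\[
C_{\mu_t}(\{s_1\})-C_{\mu_t}(\{s_2\})=\tfrac12\,\mu_t(3)(3-m_t)>0.
\]
Thus $\mu_t$ is not a cascade belief. By \eqref{eq:zero}, $\ask_t>m_t$ and the
buy set is nonempty. It is not all of $\mathbb S$, because $v$ has mean $m_t$.
So it is a single signal or the complement of one.

Each column of the table has distinct entries. By \eqref{eq:lik}, every
purchase therefore multiplies the odds between any two states by one of
finitely many numbers, none equal to~$1$. Purchases occur infinitely often, so
these odds cannot have a finite positive limit. Hence $\mu_\infty$ is almost
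surely a point mass.
\end{example}

\subsection{MLRP in Market Learning}

\begin{definition}
\emph{MLRP} holds if $f_x(s)f_y(s')\ge f_y(s)f_x(s')$ whenever $x<y$ and
$s<s'$.
\end{definition}

\begin{prop}[Xu]
MLRP and PI together imply AZC, and hence learning from every prior.
\end{prop}

\begin{proof}
Let $E_r=(r,\infty)$. Integrating the MLRP inequality over $s\le r<s'$ gives
the familiar dominance $F_y(E_r)\ge F_x(E_r)$ for $x<y$. So the integrand in
\eqref{eq:pairs} is nonnegative for $E=E_r$. If $\mu$ is a cascade belief, then
for $\mu\otimes\mu$-almost every $(x,y)$ this integrand vanishes for all
rational $r$. By PI, this forces $x=y$. Hence $\mu$ is a point mass.
\end{proof}

\section{Conclusion}

Inequality \eqref{eq:key} reduces learning from every prior to a static
question about cascade beliefs. With finitely many states, the question is
whether a mixture of low states can imitate a mixture of high states. PI rules
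this out for two states but not for three. With three states, or with finitely
many states and signals, the resulting failures occupy only a null set of
priors. We have not settled whether PI gives learning from almost every prior
when $4\le|\Omega|<\infty$ and there are infinitely many signals.

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:public}]
Necessity was shown in Section~\ref{sec:pi}. Almost surely, infinitely many
signals are published. By the strong law of large numbers, for each rational
$r$ the variable $F_\omega((r,\infty))$ is almost surely equal to a function of
$H_\infty$. So $\mu_\infty$ is almost surely concentrated on states that share
one signal distribution. Under PI it is a point mass.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ae}]
The vectors $\ell$ in \eqref{eq:lik} belong to a finite list that does not
depend on the prior. Suppose that learning fails from $\mu_0$. By
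\eqref{eq:levy} and Lemma~\ref{lem:limit}, along some history $\mu_t$ converges
to a cascade belief $\mu_\infty$ whose support $K$ has at least two states. Let
$\ell_t$ be the vector used at date $t$ of this history.

For $x,y\in K$, the odds $\mu_t(x)/\mu_t(y)$ have a finite positive limit, so
$\ell_t(x)/\ell_t(y)\to1$. These ratios take finitely many values, so from some
date $T$ on they all equal $1$. Hence
\[
\mu_\infty\propto L\mu_0,\qquad\text{where}\quad
L=\mathbf 1_K\,\ell_0\cdots\ell_{T-1}.
\]
Only countably many vectors $L$ have this form. For each of them, PI lets us
fix a set $E$ to which two states of $K$ give different probabilities. By
\eqref{eq:pairs}, the equation $C_{\mu_\infty}(E)=0$ reads
\[
\sum_{x<y}(y-x)\bigl(F_y(E)-F_x(E)\bigr)L(x)L(y)\,\mu_0(x)\mu_0(y)=0.
\]
The left side is a nonzero homogeneous polynomial in $\mu_0$. Its zero set is a
cone of measure zero, and so meets the simplex in a null set. Every prior from
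which learning fails lies in one of these countably many null sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
The argument extends the familiar fact that trading thresholds do not depend on
the belief when there are two states. The three densities lie on a line: almost
everywhere $f_\omega=p+\theta_\omega h$, where $p>0$ is one of them, $h$ is a
difference of two of them, and $\theta_\omega\in\mathbb R$. At a belief $\mu$,
put $\bar\theta=E_\mu[\theta_\omega]$ and $c=\Cov_\mu(\omega,\theta_\omega)$.
Then
\[
f_\mu=p+\bar\theta h,\qquad (v-m)f_\mu=ch.
\]
Let $d=\ask-m$. If $d=0$, the buy set is null by \eqref{eq:zero}. If $d>0$,
then $(v-\ask)f_\mu=d\,(zh-p)$ with $z=c/d-\bar\theta$. So the buy set is
$\{zh>p\}$, and \eqref{eq:zero} becomes
\[
\int(zh-p)^+\,ds=\kappa .
\]
This equation for $z$ does not involve $\mu$. Its left side is convex in $z$
and vanishes at $z=0$, while $\kappa>0$. So it has at most two solutions.

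In the same way, the sell set is either null or equal to $\{zh>p\}$, where
$z=-c/(m-\bid)-\bar\theta$ solves the same equation.
\end{proof}

\end{document}
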